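# A Reflection Proof of FDR Control for Integral-based Knockoffs in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The integral-based knockoff (IKO) procedure of Wang et al. (2026) selects variables in a partially linear model (PLM). Its main guarantee is finite-sample control of the false discovery rate (FDR) in both the linear and the nonlinear part. Existing proofs of such guarantees first bound an auxiliary ratio of null counts, using a supermartingale, exchangeable runs, or a family of leave-one-out thresholds. We give a proof without this step. Changing the sign of one selected statistic moves the "+1" of the knockoff rule from the numerator to the denominator. As a result, the FDR equals the expectation of a quantity that is at most the nominal level by definition. The same calculation covers the modified FDR.

## Introduction

Regression problems often involve some covariates whose effect is well described by a slope and others whose effect has unknown shape. The additive partially linear model accommodates both:

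$$y=\mu+\sum_{k=1}^{q}\beta_kz_k+\sum_{j=1}^{p}f_j(x_j)+\varepsilon, \tag{1}$$

where the noise $\varepsilon$ is independent of the covariates. Variable selection asks which $\beta_k$ and $f_j$ are nonzero.

Knockoffs (Barber and Candès 2015; Candès et al. 2018) limit selection errors by making each variable compete with a synthetic copy. Dai, Lyu, and Li (2023) developed this approach for nonparametric additive models. Wang et al. (2026) proposed IKO for (1), scoring each fitted component by its $L^1$ norm. Their main result, Theorem 1, bounds the FDR and the modified FDR of both parts for every sample size and dimension. That theorem is our subject. Their Theorem 2, on asymptotic power under further assumptions, is a separate result and is not treated here.

Wang et al. rely on the joint sign symmetry of the null statistics and refer to Barber and Candès (2015) for its use in thresholding. Let $P^0$ and $N^0$ count the positive and negative null statistics whose magnitudes reach the selected threshold. The proofs known to us all reduce FDR control to

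$$\mathbf E\left[\frac{P^0}{1+N^0}\right]\le 1, \tag{2}$$

and they establish (2) in one of three ways. Barber and Candès (2015) construct a reverse supermartingale, apply optional stopping, and evaluate a binomial expectation; see Hemerik (2026) for a recent account. He et al. (2015) show that the runs of positive null signs have equal conditional means and bound the first run by a geometric variable; see also Rajchert and Keich (2022). Barber, Candès, and Samworth (2020) introduce one leave-one-out threshold per variable, exchange signs conditionally, and collapse the resulting sum with a lemma comparing these thresholds in pairs; see also Zhang (2026).

The last argument is the closest to ours, and we take from it the idea of flipping one sign at a time. Leave-one-out reasoning was used earlier for the Benjamini–Hochberg procedure (Ferreira and Zwinderman 2006). Recently, Soloff (2026) combined a single flip with a deterministic bound on a sum over negative statistics to control the boundary FDR of a different filter. Xiang and Weinstein (2026) use a related injection.

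The **key difficulty** in all these arguments is that the threshold depends on the signs. We compute this dependence explicitly. Let $P$ and $N$ count all positive and negative statistics whose magnitudes reach a candidate threshold. Flipping one of the positive ones gives the counts $P'=P-1$ and $N'=N+1$, so

$$\frac{N+1}{P}=\frac{N'}{P'+1}.$$

The right side does not record which statistic was flipped. A single reflected threshold therefore serves every variable, and its definition already contains the bound we need. This gives two contributions:

i) *A direct proof.* Both assertions of the IKO theorem follow from one identity, without passing through (2).

ii) *An exact formula.* The proof expresses each error rate as the mean of a random variable that never exceeds the nominal level.

Table 1 compares the arguments.

| Properties | Martingale | Runs | Leave-one-out | Ours |
|---|:-:|:-:|:-:|:-:|
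| No optional stopping | × | ✓ | ✓ | ✓ |
| No binomial or geometric expectation | × | × | ✓ | ✓ |
| No pairwise comparison of thresholds | ✓ | ✓ | × | ✓ |
| No conditioning on the statistics | × | × | × | ✓ |
| No intermediate inequality (2) | × | × | × | ✓ |

Table 1: Ways of passing from sign symmetry to FDR control (✓: has the property, ×: does not).

## Preliminaries

Put $d=q+p$ and $[d]=\{1,\dots,d\}$. Write $\mathbf u=(\mathbf z,\mathbf x)$ for the covariates, scaled to $[0,1]$, and $\mathbf u_{-j}$ for $\mathbf u$ without its $j$th entry. We call $u_j$ *null* if $y\perp\!\!\!\perp u_j\mid\mathbf u_{-j}$. Every variable whose coefficient or component in (1) vanishes is null.

### Knockoff variables

A knockoff copy $\tilde{\mathbf u}$ of $\mathbf u$ is defined by two properties (Candès et al. 2018):

i) exchanging $u_j$ with $\tilde u_j$, for any set of indices $j$, preserves the law of $(\mathbf u,\tilde{\mathbf u})$;

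ii) $y\perp\!\!\!\perp\tilde{\mathbf u}\mid\mathbf u$.

The sample consists of $n$ independent copies of $(\mathbf u,\tilde{\mathbf u},y)$. We set $u_{j+d}=\tilde u_j$, so that there are $2d$ inputs.

For a level $\tau\in(0,1)$, a selected set $\hat{\mathcal S}$ and a set $\mathcal H$ of null indices, the error rates are

$$\mathbf{FDR}(\hat{\mathcal S})=\mathbf E\left[\frac{|\hat{\mathcal S}\cap\mathcal H|}{|\hat{\mathcal S}|\vee1}\right],\qquad \mathbf{mFDR}(\hat{\mathcal S})=\mathbf E\left[\frac{|\hat{\mathcal S}\cap\mathcal H|}{|\hat{\mathcal S}|+1/\tau}\right].$$

Our proof allows any fixed set $\mathcal H$ of nulls. In particular, it allows the set of vanishing terms used by Wang et al.

### B-spline and random Fourier bases

Each input $a\in[2d]$ carries a vector $\boldsymbol\phi_a$ of basis functions. For a linear input, $\boldsymbol\phi_a(t)=t$. For a nonlinear input, $\boldsymbol\phi_a$ consists of B-splines or of random Fourier features $\sqrt{2/V}\cos(\omega_{av}t+b_{av})$, $v\in[V]$.

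A variable and its knockoff obtain their bases by the same rule. The rule may use the input's own data column, for example to place knots, and its own random seed, for example to draw frequencies. The seeds are i.i.d. and independent of the sample.

## Knockoff Inference for PLM

We recall the procedure of Wang et al. (2026) in a notation common to both parts. It solves

$$\min_{\mu,\boldsymbol\theta}\ \frac1n\sum_{i=1}^n\Big(y_i-\mu-\sum_{a=1}^{2d}\boldsymbol\theta_a^\top\boldsymbol\phi_a(u_{ia})\Big)^2+\sum_{a=1}^{2d}\lambda_{(a)}\|\boldsymbol\theta_a\|_2, \tag{3}$$

where $\lambda_{(a)}$ equals $\lambda_1>0$ for linear inputs and $\lambda_2>0$ for nonlinear inputs. The pair $(\lambda_1,\lambda_2)$ is either fixed or chosen by cross-validation, with folds independent of the sample and the seeds.

Wang et al. treat the solution of (3) as unique. When it is not, we allow any choice that commutes with exchanging a variable and its knockoff. One example is the minimizer of least Euclidean norm, which is unique by convexity. Some such convention is necessary: if $\tilde{\mathbf u}=\mathbf u$, a solver favoring the originals could make every knockoff lose.

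### Integral-based statistics

Let $\hat g_a=\hat{\boldsymbol\theta}_a^\top\boldsymbol\phi_a$ be the fitted components. The scores and statistics are

$$\Pi_a=\kappa_a\int_0^1|\hat g_a(t)|\,dt,\qquad \Delta_j=\Pi_j-\Pi_{j+d},\quad j\in[d], \tag{4}$$

with $\kappa_a=2$ for linear inputs and $\kappa_a=1$ otherwise.

### Data-dependent thresholds

For a real vector $w$ and $t\in(0,\infty]$, define

$$P_w(t)=|\{j:w_j\ge t\}|,\qquad N_w(t)=|\{j:w_j\le-t\}|,\qquad M_w=\{|w_j|:w_j\ne0\}.$$

Let $W$ be the vector of statistics $\Delta_j$ in one part, linear or nonlinear. IKO selects the indices $j$ for which $W_j$ is at least

$$\mathcal T=\min\Big\{t\in M_W:\frac{N_W(t)}{P_W(t)}\le\tau\Big\}\quad\text{or}\quad \mathcal T_+=\min\Big\{t\in M_W:\frac{N_W(t)+1}{P_W(t)}\le\tau\Big\}.$$

Here $\min\emptyset=\infty$, and a positive number divided by zero is $\infty$. The selected sets of the two parts are denoted by $\hat{\mathcal L}$ and $\hat{\mathcal N}$.

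Both rules belong to the family

$$T_c(w)=\min\Big\{t\in M_w:\frac{N_w(t)+1}{P_w(t)+c}\le\tau\Big\},\qquad c\ge0. \tag{5}$$

Indeed, $\mathcal T_+=T_0(W)$, and $\mathcal T=T_{1/\tau}(W)$ because $N+1\le\tau(P+1/\tau)$ is equivalent to $N\le\tau P$.

## Theoretical Analysis

This section states two lemmas and the theorem. Their complete proofs are in the supplementary material after the references. Throughout, $w^{(j)}$ denotes $w$ with the sign of its $j$th entry reversed.

### FDR analysis

**Lemma 1 (One sign flip)** *If $u_j$ is null, then $\Delta^{(j)}\overset d=\Delta$.*

**Remark 1** *This is the swap argument of Candès et al. (2018), which we verify for (3) and (4). It is the only probabilistic input.*

The new object is the *reflected threshold*, obtained from (5) by moving the "+1" into the denominator:

$$S_c(w)=\min\Big\{t\in M_w:\frac{N_w(t)}{P_w(t)+1+c}\le\tau\Big\}. \tag{6}$$

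With the convention $0/0=0$, put

$$A_j(w)=\frac{\mathbf 1\{w_j\ge T_c(w)\}}{P_w(T_c(w))+c},\qquad B_j(w)=\frac{\mathbf 1\{w_j\le-S_c(w)\}}{P_w(S_c(w))+1+c}.$$

**Lemma 2 (Reflection)** *For every real vector $w$, index $j$ and $c\ge0$, we have $A_j(w)=B_j(w^{(j)})$.*

**Remark 2** *For $w_j<0$, the leave-one-out threshold of Barber, Candès, and Samworth (2020) is $T_0(w^{(j)})$. The proof of Lemma 2 shows that it equals $S_0(w)$ whenever it is at most $|w_j|$. Knowing this common value makes both their pairwise comparison and the reduction to (2) unnecessary.*

**Theorem 1 (FDR control of IKO)** *Let $\tau\in(0,1)$, and let $n$, $q$ and $p$ be arbitrary.*

*i) With the threshold $\mathcal T$, $\mathbf{mFDR}(\hat{\mathcal L})\le\tau$ and $\mathbf{mFDR}(\hat{\mathcal N})\le\tau$.*

*ii) With the threshold $\mathcal T_+$, $\mathbf{FDR}(\hat{\mathcal L})\le\tau$ and $\mathbf{FDR}(\hat{\mathcal N})\le\tau$.*

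*More precisely, in a part with statistics $W$ and null set $\mathcal H$, the error rate equals*

$$\mathbf E\left[\frac{|\{j\in\mathcal H:W_j\le-S_c(W)\}|}{P_W(S_c(W))+1+c}\right], \tag{7}$$

*where $c=1/\tau$ in i) and $c=0$ in ii).*

**Remark 3** *Assertions i) and ii) are Theorem 1 of Wang et al. (2026). Ties and zeros among the statistics are allowed. We do not use their decomposition and irrepresentability conditions (their Assumptions 1 and 2), normality of the noise, or accuracy of the basis approximation.*

## Numerical Illustration

Take three null statistics with magnitudes $3,2,1$, and let $\tau=1/2$ and $c=0$. Table 2 lists the eight equally likely sign patterns.

| Signs | $+++$ | $++-$ | $+-+$ | $-++$ | $+--$ | $-+-$ | $--+$ | $---$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $T_0$ | 1 | 2 | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| $\sum_jA_j$ | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $S_0$ | 1 | 1 | 1 | 1 | 2 | 2 | ∞ | ∞ |
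| $\sum_jB_j$ | 0 | 1/3 | 1/3 | 1/3 | 1/2 | 1/2 | 0 | 0 |

Table 2: The false discovery proportion $\sum_jA_j$ and its reflection $\sum_jB_j$.

Both sums have mean $1/4$. The false discovery proportion sometimes equals $1$, whereas its reflection never exceeds $\tau$.

## Conclusion

FDR control for IKO follows from the effect of one sign change on two counts. A reflected threshold turns each error rate into the mean of a quantity bounded by the nominal level. The model enters only through Lemma 1, so the argument applies to any statistics whose joint law is unchanged by flipping a null sign. These include the usual fixed-X and model-X knockoff statistics.

## Supplementary Material

### Proof of Lemma 1

By knockoff property ii) and the nullity of $u_j$, the law of $y$ given $(\mathbf u,\tilde{\mathbf u})$ depends only on $\mathbf u_{-j}$. Exchanging $u_j$ with $\tilde u_j$ fixes $\mathbf u_{-j}$ and, by property i), preserves the law of $(\mathbf u,\tilde{\mathbf u})$. It therefore preserves the law of $(\mathbf u,\tilde{\mathbf u},y)$. Hence exchanging columns $j$ and $j+d$, together with their seeds, preserves the joint law of the sample, seeds and folds.

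In (3), this exchange only interchanges the roles of $\boldsymbol\theta_j$ and $\boldsymbol\theta_{j+d}$. The same holds on every training fold, so the held-out predictions and the chosen $(\lambda_1,\lambda_2)$ do not change. Thus $\hat g_j$ and $\hat g_{j+d}$ trade places, and all other components stay fixed. By (4), $\Delta$ becomes $\Delta^{(j)}$. ∎

### Proof of Lemma 2

Write $v=w^{(j)}$. If $w_j\le0$, both sides vanish because thresholds are positive. Suppose $w_j>0$. Then $M_v=M_w$, and for $0<t\le w_j$,

$$N_v(t)=N_w(t)+1,\qquad P_v(t)+1=P_w(t).$$

So, for $t\le w_j$, the test in (5) for $w$ is the same as the test in (6) for $v$. If no such $t\in M_w$ passes it, then $T_c(w)$ and $S_c(v)$ both exceed $w_j$, and $A_j(w)=B_j(v)=0$. Otherwise $T_c(w)=S_c(v)\le w_j$, so both numerators equal $1$, and the denominators agree by the display. ∎

### Proof of Theorem 1

Fix either part. Take $c=1/\tau$ for i) and $c=0$ for ii), and write $S=S_c(W)$. The selected set has $P_W(T_c(W))$ elements, so the error rate is $\sum_{j\in\mathcal H}\mathbf E\,A_j(W)$. By Lemma 2 and then Lemma 1,

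$$\sum_{j\in\mathcal H}\mathbf E\,A_j(W)=\sum_{j\in\mathcal H}\mathbf E\,B_j(W^{(j)})=\sum_{j\in\mathcal H}\mathbf E\,B_j(W)\le\mathbf E\left[\frac{N_W(S)}{P_W(S)+1+c}\right]\le\tau.$$

The third expression is (7). The first inequality extends the sum to all indices of the part. The second holds by the definition (6) when $S<\infty$, and because $N_W(\infty)=0$ otherwise. ∎
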